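# Seeded causal discovery when a constant fraction of independence tests are wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods learn a causal DAG from conditional independence (CI) tests, and seed orientations from an expert can direct further edges. Lyu, Turcan, Zhang and Wilder proved that seeded propagation is sound given a perfect CI oracle and the true skeleton. We remove both hypotheses. In their noise model, with any constant error rates satisfying $\alpha+\beta<1$, we give an algorithm that is sound with high probability and runs in polynomial time for bounded in-degree. It reports every adjacency, non-adjacency and orientation whose alternatives all differ from the truth on at least $t=O(\log n)$ tests. At confidence $1-1/n$, this threshold is optimal within a factor $6+o(1)$ for every graph and seed set. Graphs with $\log_2\ln n+O(1)$ or more sources are recovered exactly, up to Markov equivalence, and this number is optimal up to the additive constant. Without a condition on sources, the minimax number of adjacency errors is $\Theta(\log\log n)$.

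## 1 Introduction

The PC algorithm [20] deletes edges using CI tests, orients colliders, and propagates the resulting arrows. MosaCD [15] instead starts propagation from seed orientations supplied by a language model. Its main guarantee [15, Theorem 5.1] says that its Seeded Propagation Rules (SPR) are sound when the CI oracle is perfect, the skeleton and separating sets are correct, and the seeds are compatible with the true equivalence class.

The purpose of SPR is to withstand imperfect tests. To study them, [15] lets tests err independently with rates $\alpha$ and $\beta$. Its Theorem 5.5 compares two error probabilities at a single unshielded triple. That theorem assumes $\alpha,\beta=o(1/n)$, where $n$ is the number of variables, and that all short paths between the endpoints pass through the middle vertex. It gives no guarantee on the output graph. At constant rates, a PC skeleton search already loses an expected $\alpha$ fraction of the true edges in its first round.

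We prove a guarantee for the whole graph in this noise model, using a new algorithm called Decode-and-Propagate (DAP). The difficulty is that repeating a test returns the same answer. Errors must be corrected by other tests, and which tests can serve depends on the unknown graph.

Our contributions are:

1. We prove soundness and near-optimal completeness for all $\alpha+\beta<1$, with an unknown skeleton and no condition on paths (Theorem 5.1). The running time is polynomial for bounded in-degree, even when degrees and Markov blankets are unbounded.
2. We deduce exact recovery for graphs with about $\log_2\ln n$ sources, and $O(\log\log n)$ adjacency errors for all graphs of bounded in-degree (Corollary 5.2).
3. We prove matching lower bounds, which hold even for procedures that read every test (Theorem 5.5).

## 2 Related Work

**Propagating background knowledge.** Given the true equivalence class, Meek's rules find all orientations implied by compatible seeds [17]. Completeness in the noiseless case is therefore due to Meek, and our last step uses his result. Conservative PC [18] abstains on ambiguous triples. Hiremath et al. [10] use expert guesses to order the tests. Jahn et al. [11] and Kang et al. [12] study false-positive control and confidence regions for learned graphs.

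**Unreliable oracles.** The closest work on errors is by Harviainen, Parviainen and Sharma [9]. They allow $b$ adversarial errors and learn DAGs in time $n^{2b+O(1)}2^{n(b+O(1))}$. They also exhibit a sparse DAG that differs from an inequivalent one on a single test, so unconditional exact recovery is impossible. For undirected graphs they obtain redundancy by enlarging separators; our Lemma B.1 is a directed counterpart. Faller and Janzing [7] view graphs as error-correcting codes and ask which tests add redundancy. The distance we use appears in [9], and related distances appear in [23]. We know of no earlier polynomial-time guarantee for DAGs at constant error rates, where exponentially many outcomes are wrong.

**Techniques.** Persistent noise has been studied for membership queries [8], and selection by pairwise contests is standard in density estimation [5]. That CI statements reveal ancestral relations is used in [2], and ancestral sets are learned from exact tests in [19]. The main new step here locates a small ancestral set using only statements about large sets of variables (Lemma B.4).

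## 3 Preliminaries

**Notations.** Let $|V|=n\ge2$ and $d\ge1$. Let $\mathcal D_d$ be the set of DAGs on $V$ with in-degree at most $d$. The true graph is $G\in\mathcal D_d$; taking $d=n-1$ allows every DAG. Ancestors $\mathrm{An}$ and descendants $\mathrm{De}$ include the vertex itself, and $\mathrm{ND}(v)=V\setminus\mathrm{De}(v)$. A *source* has no parents. A set is *ancestral* if it contains the parents of its members. Its *moral graph* joins members that are adjacent or have a common child in the set.

A *statement* $(X,Y\mid P)$ consists of disjoint sets, with $X,Y$ nonempty and unordered. It is *true* in a DAG if $P$ d-separates $X$ from $Y$. Its *width* is $|X|+|Y|$ and its *order* is $|P|$. A *test* is a statement of width two. We write $\mathrm{dist}(G,H)$ for the number of tests true in exactly one of $G$ and $H$. This is zero exactly when they are Markov equivalent.

**Noisy tests.** As in [15], we assume causal sufficiency, Markovness and faithfulness, so independence coincides with d-separation in $G$.

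**Assumption 3.1.** Each test has one outcome in $\{0,1\}$, where $1$ means "independent". Outcomes of distinct tests are independent. A false test returns $1$ with probability at most $\alpha$, and a true test returns $0$ with probability at most $\beta$. Here $\alpha,\beta>0$ and $\alpha+\beta<1$.

If both bounds are equalities, we call the noise *homogeneous*. This is Assumption 5.3 of [15]. The information in one test is measured by

$$\kappa=-\ln\left(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\right)>0 .$$

**Seeds and margins.** The seeds $\mathcal K$ are a set of arrows, and $[H]_{\mathcal K}$ is the set of DAGs that are equivalent to $H$ and contain $\mathcal K$. As in [15], we assume $[G]_{\mathcal K}\ne\emptyset$. A *claim* has the form "$x,y$ are adjacent", "$x,y$ are non-adjacent", or "$x\to y$ is an edge". Its *margin* is

$$\mu(\varphi)=\min\{\mathrm{dist}(G,H):H\in\mathcal D_d\text{ contains }\mathcal K\text{ and violates }\varphi\},$$

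with $\min\emptyset=\infty$. A claim holds throughout $[G]_{\mathcal K}$ exactly when its margin is at least one. These claims make up the $\mathcal K$-compatible essential graph.

**Standard facts.**

- **(F1)** d-separation satisfies the semigraphoid axioms (symmetry, decomposition, weak union and contraction) and composition. Each *local Markov statement* $(v,\mathrm{ND}(v)\setminus\mathrm{Pa}(v)\mid\mathrm{Pa}(v))$ is true [3].
- **(F2)** $(X,Y\mid P)$ is true exactly when $P$ separates $X$ from $Y$ in the moral graph of $\mathrm{An}(X\cup Y\cup P)$ [13]. Separation in the moral graph of a larger ancestral set is therefore sufficient.
- **(F3)** DAGs are equivalent exactly when their skeletons and v-structures agree [22]. If $a-c-b$ is unshielded and $(a,b\mid S)$ is true, then $c$ is a collider exactly when $c\notin S$ [20]. Equivalent DAGs are linked by covered edge reversals [1], so they have the same maximum in-degree.
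- **(F4)** In polynomial time one can find a DAG with a given skeleton and v-structures, if one exists [6]. One can also decide whether $[H]_{\mathcal K}$ is empty and find the arrows common to its members [17].

**Intuition of DAP.** A statement of width $k+2$ can be checked by votes among $2^k$ distinct tests. Statements of width $O(\log\log n)$ can thus be decided reliably. These wide statements determine the skeleton and colliders outside a small ancestral set. They need not determine where that set is, but they yield a short list of possibilities. DAP tries every DAG on each listed set, eliminates candidates by further votes, and propagates the seeds in the survivors.

## 4 Method

DAP takes $d,\alpha,\beta,\mathcal K$ and a failure probability $\delta\in(0,1)$. Let $k\ge0$ be the least integer with

$$\kappa2^k\ge\ln\left(2n^{9d}9^{k+d+2}/\delta\right),$$

and set

$$w=k+d+2,\qquad t=\left\lceil\kappa^{-1}\ln\left(2n^22^{13w^2}/\delta\right)\right\rceil .$$

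All unspecified choices follow a fixed deterministic rule.

**Votes and queries.** A *vote* chooses between two complementary assignments of truth values to a set of tests. It picks the one with greater likelihood under homogeneous noise, breaking ties arbitrarily.

To *query* a statement $(X,Y\mid P)$ of width at least $k+2$, consider each pair $x\in X$, $y\in Y$. Choose a $k$-element set $Z\subseteq(X\cup Y)\setminus\{x,y\}$, and vote between "all true" and "all false" on the tests $(x,y\mid P\cup S)$, $S\subseteq Z$. Answer "true" if every pair votes "all true", and "false" otherwise.

**Step 1: Shrinking an ancestral set.** Start with $W=V$ and the complete undirected graph $F$ on $V$. Let $N(v)$ be the neighbourhood of $v$ in $F[W]$, and let $U=\{v\in W:|N(v)|\ge2w\}$. For $v\in W$ and $B\subseteq W\setminus\{v\}$, let $R(v,B)$ be the component of $v$ in $F[W]-B$.

There are four types of *candidate* statement, all within $W$. The first three have the form

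$$\bigl(v,\ W\setminus(R(v,B)\cup P)\ \big|\ P\bigr),\qquad P\subseteq B\subseteq W\setminus\{v\},$$

where

- **(a)** $|B|\le2d$; or
- **(b)** $|P|\le d$ and $B=(P\cup U)\setminus\{v\}$; or
- **(c)** $v\notin U$ and $B\subseteq N(v)$.

Type **(d)** consists of the statements $(g,\{y\}\cup C\mid P)$ with $|P|\le2d$ and $C$ a component of $F[W]-(P\cup\{y\})$.

A candidate is *useful* if it has width at least $w$, an edge of $F$ joins its two sides, and its query returns "true". While a useful candidate $(X,Y\mid P)$ exists, do the following.

1. Take each $v\in W\setminus(X\cup Y\cup P)$ in turn. Add it to $X$ if the query $(X\cup\{v\},Y\mid P)$ returns "true". Otherwise add it to $Y$ if the query $(X,Y\cup\{v\}\mid P)$ returns "true".
2. Delete from $F$ all edges between $X$ and $Y$, recording $P$ as their separator. Replace $W$ by $X\cup Y\cup P$.

**Step 2: Edges outside $W$.** For all $y\notin W$, $x\ne y$ and $P\subseteq V\setminus\{x,y\}$ with $|P|\le d$, query $(y,\{x\}\cup(W\setminus P)\mid P)$. If the answer is "true", delete $x-y$ and record $P$. These queries are wide enough, because $W\ne V$ implies $|W|\ge w$.

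**Step 3: Listing graphs.** Let $\mathcal A$ consist of those of the following sets that have at most $3w$ vertices:

- the empty set, and every subset of $W$ if $|W|\le3w^2$;
- the sets $\{y\}\cup(W\setminus R(y,B))$ with $B=(Q\cup Q')\setminus\{y\}$ or $B=(Q\cup U)\setminus\{y\}$. Here $Q,Q'$ are cliques of $F[W]$, not necessarily maximal, that contain $y$ and have at most $d+1$ vertices.

For each $A\in\mathcal A$ and each DAG $J$ on $A$, form a skeleton from $F$ by replacing $F[A]$ with the skeleton of $J$. Declare an unshielded triple $a-c-b$ a collider in exactly these cases:

- $\{a,b\}\not\subseteq A$, and $c$ is not in the recorded separator of $a,b$;
- $a,b\in A$ and $c\notin A$;
- $a\to c\leftarrow b$ in $J$.

If a DAG in $\mathcal D_d$ has this skeleton and these v-structures, add one such DAG to a list $\mathcal L$.

**Step 4: Elimination.** For each pair $H,H'\in\mathcal L$ at distance at least $t$, find $t$ tests on which they differ, using Lemma B.6. Vote between $H$ and $H'$ on these tests. The *survivors* are the graphs that lose no vote.

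**Step 5: Seeded propagation.** Apply (F4) to each survivor. Report the claims that hold throughout $[H]_{\mathcal K}$ for every survivor $H$. If no survivor has $[H]_{\mathcal K}\ne\emptyset$, report nothing.

## 5 Theoretical Analysis

### 5.1 Correctness

Put $h=d+\log_2\bigl(2+\kappa^{-1}\ln(n/\delta)\bigr)$.

**Theorem 5.1.** *Let $G\in\mathcal D_d$ and $[G]_{\mathcal K}\neq\emptyset$, and suppose Assumption 3.1 holds. With probability at least $1-\delta$, DAP has the following properties.*

1. ***Soundness.*** *Every reported claim holds in every DAG of $[G]_{\mathcal K}$.*
2. ***Completeness.*** *Every claim of margin at least $t$ is reported, where*
$$t=\left\lceil\frac{2\ln n+\ln(1/\delta)+O(h^2)}{\kappa}\right\rceil .$$
3. ***Proximity.*** *Some survivor is equivalent to $G$, and every survivor is at distance less than $t$ from $G$.*

*DAP runs in time $n^{O(d)}2^{O(h^2)}$ and uses only tests of order at most $t+O(h)$. All implied constants are absolute.*

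For fixed $d,\alpha,\beta$ and $\delta=1/n$, we have $h=O(\log\log n)$. The time is then polynomial and $t=O(\log n)$.

**Corollary 5.2.** *Let $\ell=\lceil\log_2t\rceil$. On the event of Theorem 5.1:*

1. *If $G$ has at least $d+\ell+2$ sources, DAP returns exactly the $\mathcal K$-compatible essential graph.*
2. *For every $G$, each survivor has at most $2d(d+\ell+1)$ adjacency errors. A triple unshielded in both $G$ and the survivor has the correct collider status, unless both its endpoints are among the first $d+\ell+1$ vertices of a fixed topological order of $G$.*

See Appendix B for the proofs.

**Remark 5.3.** A perfect oracle satisfies Assumption 3.1 with arbitrarily small $\alpha,\beta$. Then $t=1$ and no vote errs, so we recover the guarantee of [15, Theorem 5.1] together with Meek's completeness. For $\alpha=\beta=\delta=1/n$, which covers the rates in [15, Theorem 5.5], we get $t\le7$ for fixed $d$ and large $n$.

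**Example 5.4.** Margins quantify the benefit of seeding. Take $d=2$ and the graph $x\to v_0\leftarrow y$, $v_0\to v_1\to\cdots\to v_m$ from [9]. Adding $x\to y$ changes one test and removes the only v-structure. Without seeds, every arrow therefore has margin one.

Now seed $v_0\to v_1$. By Lemma B.7, a DAG at distance less than $2^{n-3}$ agrees with $G$ on all statements of width at least $n-1$. Such a DAG is connected, and each $v_i$ with $i<m$ separates the vertices before it from those after it. It thus contains the chain, with no collider along it, and the seed orients the whole chain. Every chain arrow now has margin at least $2^{n-3}$.

### 5.2 The guarantees are optimal up to constants

Call a procedure *$\delta$-sound* if it satisfies part 1 of Theorem 5.1 with probability at least $1-\delta$, for every true graph in $\mathcal D_d$ compatible with $\mathcal K$. The procedures below may be randomized and may read all tests.

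**Theorem 5.5.** *Suppose the noise is homogeneous.*

1. *For every $G$ and compatible $\mathcal K$, if a $\delta$-sound procedure reports $\varphi$ with probability at least $1-\delta$, then*
$$\mu(\varphi)\ge\frac{\ln(1/(4\delta))}{2\kappa}.$$

*Now fix $\alpha,\beta$, let $\mathcal K=\emptyset$, and let $n$ be sufficiently large.*

2. *There is $c=c(\alpha,\beta)$ with the following property. If $2\le r\le\log_2\ln n-c$, then for every procedure there is a $G\in\mathcal D_2$ with exactly $r$ sources whose equivalence class it returns with probability at most $n^{-1/3}$.*
3. *For every skeleton estimator there is a $G\in\mathcal D_2$ on which it makes at least $\lfloor\frac15\log_2\ln n\rfloor$ adjacency errors with probability at least $1-n^{-1/3}$.*

See Appendix C for the proof. Fix $d\ge2$, $\alpha$ and $\beta$. For $\delta\le1/n$, the threshold $t$ is at most $6+o(1)$ times the bound in part 1. For $\delta=1/n$ we have $\ell=\log_2\ln n+O(1)$. Hence part 2 matches Corollary 5.2(1) up to an additive constant, and part 3 matches Corollary 5.2(2) up to a constant factor.

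## A Limitations

Independent errors are an idealization inherited from [15]. Tests computed from one dataset are correlated, especially when the graphoid axioms relate them [7], as happens within our votes. Theorem 5.1 is therefore not a sample-complexity bound for a particular CI test.

DAP needs upper bounds on the in-degree and error rates, and it assumes compatible seeds. The guarantees concern DAP rather than SPR itself. The constants are large, and we report no experiments.

## B Proofs for 5.1

**Lemma B.1 (Wide statements are redundant).** *For a statement $(X,Y\mid P)$ and a pair $x\in X$, $y\in Y$, consider the tests $(x,y\mid P\cup S)$ with $S\subseteq(X\cup Y)\setminus\{x,y\}$. If the statement is true in a DAG, all these tests are true for every pair. If it is false, all these tests are false for some pair.*

*Proof.* The first assertion follows from decomposition and weak union.

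For the second, take a shortest path between $X$ and $Y$ that is open given $P$, and let $x,y$ be its ends. No interior vertex lies in $X\cup Y$, since a subpath would then be a shorter open path between $X$ and $Y$. Adding $S$ to $P$ therefore blocks no non-collider on the path, and every collider stays open. ∎

**Lemma B.2 (Votes).** *If one of the two assignments in a vote on $m$ fixed tests is correct, the vote errs with probability at most $e^{-\kappa m}$. A fixed query errs with probability at most $n^2e^{-\kappa2^k}$.*

*Proof.* For one test, let $\lambda$ be the homogeneous likelihood ratio of the wrong truth value to the right one, evaluated at the outcome. At the maximal error rate, $\mathbb E\sqrt\lambda=e^{-\kappa}$. Since $\alpha+\beta<1$, the ratio is larger on a wrong outcome than on a right one. Smaller error rates thus give a smaller expectation. An error requires $\prod\sqrt\lambda\ge1$, so independence and Markov's inequality give the first bound.

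For a true statement, apply Lemma B.1 and a union bound over pairs. For a false statement, a wrong answer requires a wrong vote on the pair given by Lemma B.1. ∎

The next three lemmas concern the *exact run*, in which every query in Steps 1 and 2 is answered correctly. An edge of $F$ is *spurious* if it is not in the skeleton of $G$.

**Lemma B.3 (Invariants).** *In the exact run, recorded separators are correct, $W$ is ancestral, and $F[W]$ contains the moral graph of $W$. After Step 2, every spurious edge lies within $W$.*

*Proof.* Separators are correct by decomposition. In particular, no true edge is deleted. The other two invariants hold initially.

Consider a round of Step 1 ending with $W'=X\cup Y\cup P$, and suppose $v\in\mathrm{An}(W')\setminus W'$. Then $v\in W$. Delete $P$ from the moral graph of $\mathrm{An}(W')$. By (F2), the component of $v$ misses $X$ or misses $Y$. Since $\mathrm{An}(W'\cup\{v\})=\mathrm{An}(W')$, one of $(X\cup\{v\},Y\mid P)$ and $(X,Y\cup\{v\}\mid P)$ is true. By decomposition, the corresponding query was true when $v$ was examined. So $v$ would have been added, a contradiction.

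Thus $W'$ is ancestral. Its moral graph is contained in that of $W$, and by (F2) it has no edge between $X$ and $Y$. The invariants persist. Step 2 does not change $F[W]$.

Finally, let $x,y$ be non-adjacent in $G$ and not both in $W$. Take a topological order that lists $W$ first, and name the pair so that $y$ is later. Then $y\notin W$ and $\{x\}\cup W\subseteq\mathrm{ND}(y)$. Step 2 deletes $x-y$ when it tries $P=\mathrm{Pa}(y)$. ∎

**Lemma B.4 (Locating the spurious edges).** *In the exact run, some $A\in\mathcal A$ is ancestral and contains both ends of every spurious edge.*

*Proof.* If there is no spurious edge, take $A=\emptyset$. Otherwise fix a topological order, and let $y$ be the last vertex incident to a spurious edge. Put

$$D=(W\cap\mathrm{De}(y))\setminus\{y\},\qquad A=W\setminus D .$$

Then $A$ is ancestral and contains both ends of every spurious edge. Every edge of $F$ between $A$ and $D$ is a true edge directed into $D$. Let $\Gamma\ne\emptyset$ be the set of spurious neighbours of $y$, so that $N(y)\cap A=\mathrm{Pa}(y)\cup\Gamma$. We show that $A\in\mathcal A$.

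*Components of $F[D]$.* Let $C$ be such a component, let $\partial C\subseteq A$ be its set of neighbours in $W\setminus C$, and let $c$ be its first vertex. By Lemma B.3, any two parents of a vertex of $W$ are adjacent in $F$.

Take a shortest path $c=v_0,\dots,v_j$ in $F[C]$ to any vertex of $C$. Its first edge points away from $c$. It has no collider, because the two parents would provide a shortcut. It is therefore directed. If $a\in A$ is a parent of $v_i$ with $i\ge1$, then $a$ is adjacent in $F$ to $v_{i-1}$, and hence is a parent of $v_{i-1}$. Repeating this gives $\partial C\subseteq\mathrm{Pa}(c)$.

No parent of $c$ lies in $D$, so $\partial C=\mathrm{Pa}(c)$. Some parent of $c$ lies in $\mathrm{De}(y)$, and $\mathrm{De}(y)\cap A=\{y\}$. Consequently,

$$\partial C\text{ is a clique of }F\text{ that contains }y\text{ and has at most }d\text{ vertices.}\tag{1}$$

*Recovering $A$.* Suppose that

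$$\mathrm{Pa}(y)\cup\Gamma\subseteq B\subseteq A\setminus\{y\}.\tag{2}$$

By (1), the set $\{y\}\cup D$ is connected in $F$, and all its other neighbours in $W$ lie in $B$. Hence $R(y,B)=\{y\}\cup D$ and $A=\{y\}\cup(W\setminus R(y,B))$.

The statement built in Step 1 from $v=y$, this $B$ and $P=\mathrm{Pa}(y)$ is

$$\bigl(y,\ A\setminus(\{y\}\cup\mathrm{Pa}(y))\ \big|\ \mathrm{Pa}(y)\bigr).$$

It is true by (F1), and its second side contains $\Gamma$. If it is a candidate, its width must be less than $w$, since Step 1 has stopped. In that case $|A|<w+d\le3w$.

We distinguish three cases.

*Case 1: some component $C$ has at least $w$ vertices.* Put $B=(\mathrm{Pa}(y)\cup\partial C)\setminus\{y\}$, so $|B|\le2d$. The set $A\cup C$ is ancestral. Within it, the vertices of $\{y\}\cup C$ have no children outside $\{y\}\cup C$, and their outside parents form $B$. By (F2), $(g,\{y\}\cup C\mid B)$ is true for any $g\in\Gamma\setminus B$.

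Because of the edge $g-y$, this would be a useful candidate of type (d). Therefore $\Gamma\subseteq B$, and (2) holds. Type (a) gives $|A|\le3w$, and Step 3 lists $A$ with $Q=\{y\}\cup\mathrm{Pa}(y)$ and $Q'=\partial C$.

*Case 2: all components have fewer than $w$ vertices, and $\Gamma\subseteq U$.* By (1), a vertex of $D$ has fewer than $w+d<2w$ neighbours in $W$. Hence $U\subseteq A$, and $B=(\mathrm{Pa}(y)\cup U)\setminus\{y\}$ satisfies (2). Type (b) gives $|A|\le3w$, and Step 3 lists $A$ with $Q=\{y\}\cup\mathrm{Pa}(y)$.

*Case 3: all components have fewer than $w$ vertices, and there is $g\in\Gamma\setminus U$.* Let $D'$ be the union of the components adjacent to $g$. Since $|N(g)|<2w$, we have $|D'|<2w^2$. Put $B=N(g)\cap A$ and $P=B\setminus\{y\}$. By (1), each component $C\subseteq D'$ has $\partial C\subseteq B\cup\{g\}$. Thus $R(g,B)=\{g\}\cup D'$.

The set $W\setminus D'$ is ancestral. Its moral graph is a subgraph of $F$, so the neighbours of $g$ in it lie in $B$. They do not include $y$: the two vertices are non-adjacent in $G$, and any common child in $W$ lies in $D'$. By (F2), the type (c) candidate

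$$\bigl(g,\ W\setminus(\{g\}\cup D'\cup P)\ \big|\ P\bigr)$$

is true. The edge $g-y$ joins its sides, so its width $|W|-|D'|-|P|$ is less than $w$. Hence $|A|\le|W|-|D'|<3w$. Since $w\ge3$, also $|W|<2w^2+3w\le3w^2$. Step 3 lists $A$ as a subset of $W$. ∎

**Lemma B.5 (The list).** *In the exact run, $\mathcal L$ contains a DAG equivalent to $G$, and $|\mathcal L|\le n^22^{13w^2}$.*

*Proof.* Take $A$ from Lemma B.4 and $J=G[A]$. The resulting skeleton is that of $G$. Triples with an endpoint outside $A$ are classified correctly by (F3). If both endpoints lie in the ancestral set $A$ and the middle vertex does not, the triple is a collider. Triples inside $A$ are read from $J$. This proves the first assertion.

For the count, take a topological order listing $A$ first. If a clique of $F[W]$ is not contained in $A$, its last vertex $v$ has no spurious edge. The clique then consists of $v$ and some parents of $v$. The number of nonempty cliques is thus at most $n2^d+2^{3w}\le q:=n2^{3w}$. It follows that

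$$|\mathcal A|\le1+2^{3w^2}+(d+1)q(q+1)\le n^22^{4w^2}.$$

Each member of $\mathcal A$ carries at most $2^{9w^2}$ DAGs. ∎

**Lemma B.6 (Listing disagreements).** *Given $H,H'\in\mathcal D_d$, in time polynomial in $n$ and $t$ one can either establish that $\mathrm{dist}(H,H')<t$, or find $t$ tests of order less than $d+t$ on which they differ.*

*Proof.* By (F1), the true tests of any DAG are closed under the rules

$$(x,y\mid S),\ (x,z\mid S\cup\{y\})\ \Longrightarrow\ (x,z\mid S),\ (x,y\mid S\cup\{z\}),\tag{E}$$

$$(x,y\mid S),\ (x,z\mid S)\ \Longrightarrow\ (x,y\mid S\cup\{z\}).\tag{C}$$

We use two published results.

- If a set $\mathcal C$ of tests is closed under (E), then the statements whose tests, in the sense of Lemma B.1, all lie in $\mathcal C$ form a semigraphoid ([16, Proposition 1]; see also [4, Lemma 1]).
- A semigraphoid containing the local Markov statements of a DAG contains all its true statements [21].

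Call $(v,x\mid\mathrm{Pa}_H(v))$ *basic* if $x\in\mathrm{ND}_H(v)\setminus\mathrm{Pa}_H(v)$. Let $\mathcal C$ be the closure of the basic tests under (E) and (C). By (C) and induction on $|S|$, it contains $(v,x\mid S)$ for all such $v,x$ and all $S$ with $\mathrm{Pa}_H(v)\subseteq S\subseteq\mathrm{ND}_H(v)\setminus\{x\}$. The two results now show that $\mathcal C$ is exactly the set of true tests of $H$.

Let $\Delta$ be the set of tests true in $H$ and false in $H'$. Search $\Delta$ starting from its basic members. From a test already found, move to any member of $\Delta$ that is a conclusion of a rule instance with that test as a premise.

This search reaches all of $\Delta$. Indeed, consider a derivation of minimum depth for a non-basic member of $\Delta$. The premises of its last rule are true in $H$ and have derivations of smaller depth. One of them is false in $H'$, since $H'$ also obeys the rules. That premise lies in $\Delta$, and induction applies.

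There are at most $n^2$ basic tests, each test is a premise of $O(n)$ instances, and d-separation is decidable in polynomial time. Each move raises the order by at most one, so the first $t$ tests found have order less than $d+t$. Stop after finding $t$ tests or exhausting $\Delta$, and repeat with $H$ and $H'$ exchanged. If fewer than $t$ tests are found in total, these are all the disagreements. ∎

**Proof of Theorem 5.1.** *Number of queries.* In one round of Step 1, the numbers of candidates of types (a) to (d) are at most $n^{4d+1}$, $n^{d+1}$, $n9^w$ and $n^{2d+3}$. Enlarging $X$ and $Y$ takes at most $2n$ queries. A round therefore uses at most $n^{5d}9^w$ queries, and so does Step 2. Every round but the last deletes an edge, so there are at most $n^{5d+2}9^w$ queries in total.

*Probability.* The exact run depends on $G$ but not on the noise, so its queries are fixed. By Lemma B.2 and the choice of $k$, the probability that any of them is answered wrongly is at most

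$$n^{5d+4}9^we^{-\kappa2^k}\le\delta/2 .$$

Outside this event, the actual run follows the exact run and produces its list $\mathcal L^*$.

By Lemma B.5, some $G^*\in\mathcal L^*$ is equivalent to $G$. The votes between $G^*$ and other members of $\mathcal L^*$ use fixed tests, and $G^*$ gives the correct assignment in each. So $G^*$ loses one of them with probability at most $n^22^{13w^2}e^{-\kappa t}\le\delta/2$. We take a union bound over the two events, so tests may be reused between steps.

*Conclusions.* Outside both events, $G^*$ survives and eliminates every listed graph at distance at least $t$. This is part 3. Part 1 follows because $[G^*]_{\mathcal K}=[G]_{\mathcal K}$.

If $\varphi$ is not reported, it fails in some $H'\in[H]_{\mathcal K}$ with $H$ a survivor. By (F3), $H'\in\mathcal D_d$. Hence $\mu(\varphi)\le\mathrm{dist}(G,H')=\mathrm{dist}(G,H)<t$, which proves part 2.

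*Resources.* The right side of the inequality defining $k$ is $O(d(k+1)\ln(n/\delta))$, and $2^k/(k+1)\ge2^{k/2-1}$. Thus $w=O(h)$. This gives the stated form of $t$, and also $t\le2^{O(h)}$.

Whatever the outcomes, the query bound above holds and Step 3 lists at most $n^{O(d)}2^{O(w^2)}$ graphs. Lemma B.6 and (F4) then give the running time. Tests have order less than $3w$ in Steps 1 and 2, and less than $d+t$ in Step 4. ∎

**Lemma B.7 (Nearby graphs).** *Let $G,H\in\mathcal D_d$ satisfy $\mathrm{dist}(G,H)<2^\ell$ for an integer $\ell\ge0$.*

1. *They agree on every statement of width at least $\ell+2$.*
2. *If $G$ has at least $d+\ell+2$ sources, they are equivalent.*
3. *Fix a topological order of $G$. Every non-adjacent pair of $G$ that is not contained in the first $d+\ell+1$ vertices has a separator common to $G$ and $H$.*

*Proof.* (1) By Lemma B.1, disagreement on such a statement forces disagreement on at least $2^\ell$ tests.

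(2) Let $\Sigma$ be the set of sources of $G$. For $s\in\Sigma$, the statement $(s,\Sigma\setminus\{s\}\mid\emptyset)$ is true in $G$, and hence in $H$ by (1). Two vertices with a common ancestor are d-connected given $\emptyset$. So in either graph, each vertex is an ancestor of at most one member of $\Sigma$, and has at least $|\Sigma|-1$ non-descendants.

Every local Markov statement of either graph thus has width at least $|\Sigma|-d\ge\ell+2$, and is true in both. Every pair that is non-adjacent in one graph therefore has a separator common to both. By (F3), the graphs are equivalent.

(3) Let the order be $v_1,\dots,v_n$. For $j\ge d+\ell+2$, the statement

$$\bigl(v_j,\ \{v_1,\dots,v_{j-1}\}\setminus\mathrm{Pa}_G(v_j)\ \big|\ \mathrm{Pa}_G(v_j)\bigr)$$

is true in $G$ and has width at least $j-d\ge\ell+2$. Apply (1) and decomposition. ∎

**Proof of Corollary 5.2.** Each survivor $H$ has $\mathrm{dist}(G,H)<t\le2^\ell$. Under the hypothesis of part 1, Lemma B.7(2) makes every survivor equivalent to $G$. Step 5 then returns exactly the claims valid throughout $[G]_{\mathcal K}$.

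For part 2, Lemma B.7(3) confines the extra adjacencies of $H$ to a set of at most $d+\ell+1$ vertices. There are at most $d(d+\ell+1)$ of them, since $H\in\mathcal D_d$. Exchanging $G$ and $H$ bounds the missing adjacencies in the same way. By (F3), a common separator forces the same collider status. ∎

## C Proofs for 5.2

Write $\mathbb P_H$ for the law of all test outcomes under homogeneous noise when the true graph is $H$.

**Lemma C.1 (Many graphs near one class).** *Let $j\ge1$ and $q\ge0$ be integers, and suppose $m=\lfloor(n-1-q)/(2j)\rfloor\ge1$. There are $G_1,\dots,G_m\in\mathcal D_2$, each with $q+j+1$ sources, whose skeletons pairwise differ in $2j$ pairs, and which have the following property. For any procedure and any disjoint sets $E_1,\dots,E_m$ of outputs,*

$$\min_i\mathbb P_{G_i}(\text{output}\in E_i)\le\frac{\Lambda^{s}}m,\qquad\text{where }\ \Lambda=\frac1{\min(\alpha,\beta)},\quad s=\binom{2j}2\,2^{2j-2+q}.$$

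*Proof.* Build an undirected graph $M$ with a centre $o$, $q$ isolated vertices and $m$ arms. Each arm has its own $2j$ vertices $z_0,\dots,z_{j-1},x_1,\dots,x_j$. Writing $z_j=o$, its edges form the triangles $\{z_{l-1},x_l,z_l\}$ for $1\le l\le j$. Attach any leftover vertices to $o$ as leaves.

Define an orientation $M_i$ of $M$. In arm $i$, use $z_{l-1}\to x_l\to z_l$ and $z_{l-1}\to z_l$. In the other arms, reverse these arrows. Direct the leaf edges away from $o$. Each $M_i$ lies in $\mathcal D_2$ and has no v-structure. So all $M_i$ are equivalent and share one law $\mathbb P_0$.

Obtain $G_i$ from $M_i$ by deleting the $j$ edges $z_{l-1}\to x_l$ of arm $i$. Its sources are the isolated vertices together with $z_0,x_1,\dots,x_j$ in that arm. The skeletons differ as stated.

We bound $\mathrm{dist}(G_i,M_i)$. A test $(u,v\mid S)$ with $u$ or $v$ isolated is true in both graphs. Suppose instead that $\{u,v\}\cup S$ contains a non-isolated vertex outside the $2j$ vertices of arm $i$. Then its ancestor set is the same in both graphs, and contains $o$ and all of arm $i$. Both moral graphs equal the subgraph of $M$ induced on this set, so the graphs agree on the test by (F2). Only $s$ tests remain.

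Every outcome of a test has probability at least $1/\Lambda$ under either truth value. Hence $\mathbb P_{G_i}\le\Lambda^s\mathbb P_0$ pointwise. Some $E_i$ has probability at most $1/m$ under $\mathbb P_0$, which gives the bound. ∎

**Proof of Theorem 5.5.** (1) We use Le Cam's two-point argument [14]. Assume $\mu=\mu(\varphi)$ is finite, and let $H$ attain it. Under $\mathbb P_H$, soundness implies that $\varphi$ is reported with probability at most $\delta$. Under $\mathbb P_G$, it is omitted with probability at most $\delta$. Summing over outcome vectors and applying Cauchy–Schwarz,

$$2\delta\ge\sum\min(\mathbb P_G,\mathbb P_H)\ge\frac12\left(\sum\sqrt{\mathbb P_G\mathbb P_H}\right)^2=\frac12e^{-2\kappa\mu}.$$

Rearranging gives the bound.

(2) Put $c=\log_2(2\ln\Lambda)$. Apply Lemma C.1 with $j=1$ and $q=r-2$, and let $E_i$ consist of the equivalence class of $G_i$. Then $s=2^q\le\ln n/(2\ln\Lambda)$. For large $n$, some $G_i$ is identified with probability at most $\sqrt n/m\le n^{-1/3}$.

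(3) Take $q=0$ and $j=\lfloor\frac15\log_2\ln n\rfloor$. Then $s\le16^j\le(\ln n)^{4/5}$, so $\Lambda^s/m=n^{-1+o(1)}$. Let $E_i$ be the set of skeletons that differ from that of $G_i$ in fewer than $j$ pairs. These sets are disjoint by the triangle inequality, and Lemma C.1 completes the proof. ∎
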